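# A Waiting Time Law for Dynamic Matching With Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a matchmaker who groups i.i.d. arrivals into games of $r$ players, with an arbitrary type space and an arbitrary fairness criterion. We show that one explicit index determines the least mean wait needed to put a given share of the players into fair games. The characterization holds up to a small change in that share, and up to a factor that depends only on $r$ and the size of the change. Under a flexibility condition, the index also bounds the wait when every player must get a fair game. For two teams of $n$ players with $d$ independent uniform binary attributes, exact balance requires a wait of $(4^n/\binom{2n}{n})^{d/(2n-1)}$, up to a factor polynomial in $n$ and $d$.

Key words: dynamic matching; market thickness; hypergraph matching.

## 1 Introduction

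Matchmaking in an online team game trades time in the queue against the quality of the sessions. Quality is seldom a matter of one rating. A good session may need even teams overall, even opponents in each lane, complementary roles and low latency. Each requirement makes suitable groups rarer, and a designer would like to know how much longer it will make the queue.

Wu [20] answers this question exactly when players are either strong or weak and teams are compared by their numbers of strong players. In that model it is never worth waiting for more than one extra arrival. Wu names the restriction to two types as the main limitation of the result and proposes a heuristic for the general case. The difficulty is that with realistic types, no two players in the pool are alike. The Markov decision process is then out of reach, and fluid approximations, which need many players of each type, do not apply.

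This paper gives an answer for any type space and any notion of fairness, assuming i.i.d. arrivals from a known distribution. Describe the desired games by a joint distribution of the $r$ types in a game. Call it *$\kappa$-spread* if, for every $j$, the types of $j$ members have density at most $\kappa^{j-1}$ relative to $j$ independent arrivals. We prove the following.

(I). The games of any policy with mean wait $W$, even a clairvoyant one, are $(11W/\delta)$-spread after a share $\delta$ of the players is set aside. Conversely, an online policy can deliver any $\kappa$-spread distribution, at a rate of at least $1-\delta$ for every kind of game, with mean wait $O(r^3\delta^{-3}\log(1/\delta)\,\kappa)$. The constants do not depend on the number of types, on their dimension, or on any regularity of the fairness criterion (Theorem 3.3).

(II). Suppose $\kappa$-spread fair games remain available however the arrival rates of the types are reduced, by at most a fraction $\gamma$ each. Then every player can be given a fair game with mean wait $O((r/\gamma)^{13}\kappa)$ (Theorem 3.4).

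(III). The index can be computed. Section 4 solves a version of Wu's model with $d$ uniform binary attributes, up to a polynomial factor. It also gives an entropy formula for the growth rate of the wait with many independent attributes, and treats an example with continuous skills.

The trade-off between waiting and thickness has mostly been studied one market at a time. Baccara, Lee and Yariv [5] solve a two-sided market with two types on each side. Anderson, Ashlagi, Gamarnik and Kanoria [2] find the order of the wait for two-way and three-way exchanges on a random graph, and Kanoria [11] treats pairs in Euclidean space. Closest to our formulation are Collina et al. [6], Aouad and Sarıtaç [3], and Arnosti, Niazadeh, Nuti and Simon [4]. They bound match rates by linear programs and obtain constant-factor guarantees for pairs of impatient agents. For $r=2$, our spread constraint is essentially the availability constraint of [6]. Our contribution is to show that one such constraint for each subgroup size is necessary and nearly sufficient for groups of every size.

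A second branch of the literature allows larger groups under other assumptions. With finitely many types, Kerimov, Ashlagi and Gurvich [12] bound regret in terms of a general position gap, and Nguyen and Bušić [17] and Mathieu [15] characterize stability. Ahmadian et al. [1] treat adversarial arrivals when the cost of a group is a generalized metric.

Our methods also have precedents. The word "spread" follows Frankston, Kahn, Narayanan and Park [7], and the exponent $j-1$ appears in Ruciński's work [18] on covering random graphs. For fixed $r$, rounding a fractional matching with small loss is the subject of the Rödl nibble (see Kahn [10]). We use a different argument, which gives polynomial dependence on $r$. It combines posterior sampling of a planted structure, as in Mossel, Niles-Weed, Sun and Zadik [16], with the Poisson embedding used by Klartag and Lehec [13]. Comparing point processes through conditional intensities goes back at least to Georgii and Küneth [8], and our moment bound follows Janson, Oleszkiewicz and Ruciński [9]. The proof of (II) uses a quadratic potential in the manner of Tassiulas and Ephremides [19].

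## 2 Model

Fix a game size $r\ge2$. Two teams of $n$ correspond to $r=2n$. One player arrives in each period $t=1,2,\ldots$, and types are independent with a known law $\mu$ on a standard Borel space $X$. At the end of any period the matchmaker may form games, each of which removes $r$ players from the pool. Policies may be randomized. An *online* policy sees only the types that have arrived, while a *clairvoyant* policy sees the whole sequence.

Let $Q_t$ be the size of the pool at the end of period $t$. The *mean wait* is $W=\limsup_T W_T$, where
$$W_T=\frac1T\sum_{t\le T}E\,Q_t .$$

A *flow* is a symmetric finite measure $\pi$ on $X^r$. We write $|\pi|$ for its mass and $\pi_j$ for its marginal on $j$ coordinates. List the types of each game in uniformly random order, and define the flow of a policy by
$$\pi^T(A)=\frac rT\,E\,\#\{\text{games formed by time $T$ whose list of types lies in }A\}.$$
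Thus $\pi^T(A)$ is the share of players who are placed in games of kind $A$.

Fairness can be specified in two ways.

The first is a symmetric measurable cost per player, $c:X^r\to[0,\infty]$, evaluated at the best division into teams. The optimal cost $V$ is the infimum of $\limsup_T(W_T+\int c\,d\pi^T)$ over online policies. This is the objective in [20], where $X$ has two points and $c$ is a multiple of the parity of the number of strong players.

The second is a symmetric measurable set $\mathcal F\subset X^r$ of fair games. We let $W(\sigma)$ be the infimum of the mean wait over online policies with $\liminf_T\pi^T(\mathcal F)\ge\sigma$.

For $\kappa\ge1$, a flow $\pi$ is *$\kappa$-spread* if
$$\pi_j\le\kappa^{j-1}\mu^j\qquad\text{for }j=1,\ldots,r.\tag{1}$$
For $j=1$ this says that no type is used faster than it arrives. The *spread index* is
$$\kappa(\sigma)=\inf\{\kappa\ge1:\ \text{some $\kappa$-spread flow has }\pi(\mathcal F)\ge\sigma\}.$$

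Throughout, $C$ denotes an absolute constant, $\log$ is the natural logarithm, and $(r)_j=r(r-1)\cdots(r-j+1)$.

## 3 Optimal Waiting Time

We begin with necessity. Players who do not wait long can only meet those who arrived at about the same time, and this limits how special their groups can be.

**Lemma 3.1.** *For any policy, clairvoyant or not, any $T$ and any $\delta\in(0,1)$, there is an $(11W_T/\delta)$-spread flow $\pi\le\pi^T$ with $|\pi|\ge|\pi^T|-\delta$. Moreover, $W_T\ge1/2$ and $|\pi^T|\ge1-\sqrt{2W_T/T}$.*

*Proof of Lemma 3.1:* We have $Q_t\ge1$ unless $r$ divides $t$, so $W_T\ge1/2$. The pool grows by at most one per period, so $Q_T^2/2\le\sum_{t\le T}Q_t$. Since $|\pi^T|=1-EQ_T/T$, the last claim follows.

Let $\ell=rW_T/\delta$, and let $\pi$ be the part of $\pi^T$ coming from games whose members arrived within $\ell$ periods of one another. Every other game has a member who waited more than $\ell$. The expected number of those games is at most $TW_T/\ell=\delta T/r$, so $|\pi|\ge|\pi^T|-\delta$.

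There are at most $Tj\ell^{j-1}$ ordered $j$-tuples of distinct times in $\{1,\ldots,T\}$ that lie within $\ell$ of one another. The types of each such tuple have law $\mu^j$. Each game contains $(r)_j$ ordered $j$-tuples, and no tuple belongs to two games. Hence
$$\pi_j\le\frac{r}{T\,(r)_j}\,Tj\ell^{j-1}\mu^j\le\Big(\frac{2e\ell}{r-1}\Big)^{j-1}\mu^j,$$
using $j\le2^{j-1}$ and $(r-1)_{j-1}\ge((r-1)/e)^{j-1}$. Finally, $2e\ell/(r-1)\le11W_T/\delta$. $\square$

The converse is harder, because each game we remove changes the distribution of the players who remain. We avoid tracking this by reversing the order of events. We first draw the games we want, called requests, and hide their members in a little random noise. We then show that the mixture can be generated, almost entirely, by selecting from real arrivals.

Some notation is needed. A *configuration* is a finite multiset of types. We write $+$ for union and treat repeated types as distinct points. For a function $g$ of configurations, put
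$$\int g(S)\,dS=\sum_{j\ge0}\frac1{j!}\int g(y_1+\cdots+y_j)\,\mu^j(dy).$$
Let $\mathrm{Poi}(s)$ be the Poisson configuration with intensity $s\mu$. The Mecke formula [14, Chapter 4] states that for $N\sim\mathrm{Poi}(s)$ and $g\ge0$,
$$E\sum_{S\subset N}g(S,N-S)=\int s^{|S|}\,E\,g(S,N)\,dS.\tag{2}$$

A *demand* is a bounded measurable function $b\ge0$ on configurations that vanishes unless $1\le|S|\le r$. Its *requests* are a Poisson process of configurations with intensity $b(S)\,dS$. Its *load* on a configuration $S$ is
$$\hat b(S)=\int b(S+Y)\,dY.$$

For example, let $\pi$ be $\kappa$-spread with density $f$ relative to $\mu^r$, and let $f_j$ be the density of $\pi_j$. The demand $b=a\,(r-1)!\,f$, on configurations of size $r$, requests games with intensity $(a/r)\pi$. For $|S|=j\ge1$ its load is
$$\hat b(S)=a\,(r-1)_{j-1}f_j(S)\le a(r\kappa)^{j-1}.\tag{3}$$
Such bounds may be assumed to hold everywhere. It suffices to set the density to zero on the null set of configurations that contain a violation.

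**Lemma 3.2.** *Let $K\ge1$, $0<\delta\le1/2$ and $a\ge700\,r^2K\delta^{-3}\log(1/\delta)$. Suppose that $\hat b(S)\le aK^{|S|-1}$ for every nonempty $S$. Then the requests can be coupled with a batch of law $\mathrm{Poi}((1+\delta)a)$, and some of them declared filled, so that:*

*(I). the filled requests are disjoint subsets of the batch;*

*(II). the unfilled requests have intensity at most $\delta\,b(S)\,dS$.*

*Proof of Lemma 3.2:* Put $s=\delta a/4$, $m=(1+\delta)a$, $\beta=\int b(S)\,dS$ and $w(S)=b(S)s^{-|S|}$. Throughout, $N\sim\mathrm{Poi}(s)$.

*Step 1: hiding the requests.* A *packing* $M$ of a configuration $U$ is a family of disjoint nonempty subsets of $U$. Let $U_M$ be the set of points that it leaves uncovered, and put
$$w(M)=\prod_{S\in M}w(S),\qquad Z(U)=\sum_Mw(M).$$
The function $Z$ is increasing and at least 1. Repeated use of (2) gives
$$E\sum_Mw(M)\,g(M,N_M)=\sum_{i\ge0}\frac1{i!}\int b(S_1)\cdots b(S_i)\,E\,g(\{S_1,\ldots,S_i\},N)\,dS_1\cdots dS_i .$$
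In particular $EZ(N)=e^\beta$. Suppose we draw $U$ with density $e^{-\beta}Z$ relative to $\mathrm{Poi}(s)$, and then draw $M$ with probability $w(M)/Z(U)$. By the identity above, $M$ is the request process and $U_M$ is independent $\mathrm{Poi}(s)$ noise.

Define
$$\rho(x,A)=s+s\sum_{Y\subset A}w(x+Y),$$
which is increasing in $A$. Classifying the packings of $U+x$ by the set that contains $x$, if there is one, gives
$$sZ(U+x)=\sum_Mw(M)\,\rho(x,U_M).\tag{4}$$

*Step 2: a moment bound.* For any fixed configuration $J$, formula (2) and the load bound give
$$E\rho(x,N+J)=s+\sum_{I\subset J}s^{-|I|}\,\hat b(x+I)\le s+a(1+K/s)^{|J|}.\tag{5}$$
Let $q=\lceil18r\delta^{-1}\log(1/\delta)\rceil$. The assumption on $a$ gives $qrK/s\le\delta/8$. So (5) is at most $(1+\delta/2)a$ whenever $|J|\le qr$.

We can write $\rho(x,N+J)=\sum_{Y\subset N}z(Y)$, where $z\ge0$ is nonrandom and vanishes for $|Y|\ge r$. By (2),
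$$E\rho(x,N+J)^i=\int s^{|Y|}z(Y)\,E\rho(x,N+J+Y)^{i-1}\,dY,$$
and $\int s^{|Y|}z(Y)\,dY=E\rho(x,N+J)$. Iterating, we get
$$E\rho(x,N+J)^q\le\big((1+\delta/2)a\big)^q\le m^qe^{-q\delta/3}\qquad\text{for }|J|\le r.\tag{6}$$

Next, for any increasing $g\ge0$,
$$E\sum_Mw(M)\,g\big((N+J)_M\big)\le EZ(N+J)\cdot Eg(N+J),\tag{7}$$
where $M$ ranges over the packings of $N+J$. To see this, let $z_J(Y)$ be the total weight of the packings of $Y+J$ that cover all of $Y$. The left side is at most $E\sum_{Y\subset N}z_J(Y)\,g(N-Y+J)$. By (2), this equals $Eg(N+J)\int s^{|Y|}z_J(Y)\,dY$. The same computation with $g=1$ identifies the integral as $EZ(N+J)$.

Combining (4), (5) and (7) gives
$$EZ(N+J+x)\le s^{-1}\big(s+a(1+K/s)^{|J|}\big)\,EZ(N+J).$$
So $EZ(N+J)$ is always finite, and it is at most $e^\beta(m/s)^r\le e^\beta(6/\delta)^r$ when $|J|\le r$. Using (7) once more, together with (6), we obtain for $|J|\le r$
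$$e^{-\beta}\,E\sum_Mw(M)\Big(\frac{\rho(x,(N+J)_M)}{m}\Big)^q\le(6/\delta)^r\delta^{6r}\le\delta^{2r}\le\frac\delta r.\tag{8}$$

*Step 3: the coupling.* For $t\in[0,1]$, let $N_t\sim\mathrm{Poi}((1-t)s)$ and define
$$Z_t(A)=EZ(A+N_t),\qquad\lambda_t(x,A)=\frac{sZ_t(A+x)}{Z_t(A)}.$$
Take a Poisson process on $[0,1]\times X\times[0,\infty)$ with intensity $dt\,\mu(dx)\,dv$. The types of its points with $v\le m$ form the batch.

Scan the process in increasing $t$. Accept a point $(t,x,v)$ if $v\le\lambda_t(x,A)$, where $A$ is the configuration accepted so far. Differentiating the Poisson expectation gives
$$\partial_t\log Z_t(A)=s-\int\lambda_t(x,A)\,\mu(dx).$$
The probability density of accepting exactly $(t_1,x_1),\ldots,(t_i,x_i)$ is the product of the acceptance rates, times the exponential of minus the integrated total rate. By the last display it telescopes to
$$s^ie^{-s}\,Z_1(U)/Z_0(\emptyset)=s^ie^{-s-\beta}Z(U),\qquad U=x_1+\cdots+x_i.$$
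These densities have total mass one, so finitely many points are accepted. The accepted configuration $U$ has the law in Step 1, and its points carry independent uniform times.

Now draw $M$ as in Step 1. Declare a request in $M$ filled if $\lambda_t\le m$ at the acceptance of each of its members. All those members have $v\le m$, so (I) holds.

*Step 4: unfilled requests.* We apply the Mecke formula to the request process. Given that $S$ is a request, the other accepted points form an independent copy of $U$, with its times.

Fix the times of the members of $S$. Consider a member $x$ with time $t$, and let $J$ consist of the earlier members. The part of $U$ before time $t$ has density $e^{-\beta}Z_t(A)$ relative to $A\sim\mathrm{Poi}(ts)$. Since $Z_t(A)\le Z_t(A+J)$, the probability that the rate at $x$ exceeds $m$ is at most
$$e^{-\beta}\,E\Big[Z_t(A+J)\big(\lambda_t(x,A+J)/m\big)^q\Big].$$
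By (4), $\lambda_t(x,A+J)$ is a weighted average of $\rho(x,(A+J+N_t)_M)$ over $N_t$ and $M$. The weights are $w(M)$, and their expected total is $Z_t(A+J)$. Also, $A+N_t\sim\mathrm{Poi}(s)$. Jensen's inequality therefore bounds the display by the left side of (8). Summing over the at most $r$ members of $S$ proves (II). $\square$

The matchmaker can run this coupling on real players. It gives each player of a Poisson batch an independent uniform mark $(t,v)\in[0,1]\times[0,m]$, and it simulates the points with $v>m$.

Given a $\kappa$-spread flow $\pi$, this suggests the following policy. Take $K=r\kappa$, the smallest $a$ allowed in Lemma 3.2, and the demand in (3). Divide time into rounds whose lengths are independent Poisson variables with mean $m=(1+\delta)a$. The arrivals in a round then have law $\mathrm{Poi}(m)$. At the end of each round, form the filled requests as games. Put the other players into arbitrary games, carrying over fewer than $r$.

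By the renewal reward theorem, the mean wait is at most $m/2+r$. The filled requests alone produce a long-run flow of at least $\frac{1-\delta}{1+\delta}\pi$. Replacing $\delta$ by $\delta/2$ gives part (I) of our main result.

**Theorem 3.3.** *Let $X$, $\mu$ and $r$ be arbitrary, and let $0<\delta\le1/2$.*

*(I). For every $\kappa$-spread flow $\pi$, there is an online policy with $W\le Cr^3\delta^{-3}\log(1/\delta)\,\kappa$ and*
$$\liminf_T\pi^T(A)\ge(1-\delta)\,\pi(A)\qquad\text{for every measurable }A\subset X^r.$$

*(II). For every set of fair games and every $\sigma$ with $\delta<\sigma\le1-\delta$,*
$$\frac{\delta}{11}\,\kappa(\sigma-\delta)\ \le\ W(\sigma)\ \le\ Cr^3\delta^{-3}\log(1/\delta)\,\kappa(\sigma+\delta).$$
*The lower bound also holds for clairvoyant policies.*

For the upper bound in (II), apply (I) and note that $(1-\delta)(\sigma+\delta)\ge\sigma$. For the lower bound, apply Lemma 3.1 with any $\delta'<\delta$ and large $T$, and then let $\delta'$ increase to $\delta$.

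This theorem has three implications. First, up to the stated losses, the only obstacle to forming good games quickly is that some subgroup of a game is too rare. Second, (1) is linear in $\pi$, so the trade-off between waiting and any measure of quality is described by a linear program. Third, the guarantee in (I) holds separately for every kind of game. In particular, a rare type such as a top-ranked player keeps a $1-\delta$ share of the games that $\pi$ intends for that type.

The loss $\delta$ cannot always be removed. Take $r=2$ and two equally likely types, and call a game fair if its types differ. There is a 2-spread flow of mass one on fair games. Yet if only fair games are formed, the pool is at least the absolute value of a simple random walk, so $W=\infty$. This market cannot absorb a change in its population.

We now show that the loss disappears in markets that can. For $0<\gamma\le1/2$ and $\bar c<\infty$, call the market *$(\kappa,\gamma,\bar c)$-flexible* if the following holds. For every measurable $h:X\to[1-\gamma,1]$, there is a $\kappa$-spread flow $\pi^h$, chosen measurably in $h$, with first marginal $h\mu$ and $\int c\,d\pi^h\le\bar c$.

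**Theorem 3.4.** *In a $(\kappa,\gamma,\bar c)$-flexible market, there is an online policy that almost surely matches every player, never forms a game of infinite cost, and satisfies*
$$W\le C(r/\gamma)^{13}\kappa,\qquad\limsup_T\int c\,d\pi^T\le(1+\gamma)\,\bar c .$$

Taking $c=0$ on $\mathcal F$ and $c=\infty$ elsewhere gives a policy under which every game is fair.

*Proof of Theorem 3.4:* Put
$$K=r^2\kappa,\qquad\delta=\frac{\gamma}{200r^2},\qquad a=700r^2K\delta^{-3}\log(1/\delta),\qquad m=(1+\delta)a.$$
We again use rounds of Poisson length with mean $m$. Players left over from earlier rounds form a backlog $B$, which starts empty. They will request partners from new batches, at rates that reflect how much they compete with one another.

*Step 1: measuring competition.* Let $f$ be the density of the flow $\pi^h$ with $h=1$. Put $p_x(Y)=(r-1)!\,f(x+Y)$ for $|Y|=r-1$, and $p_x(Y)=0$ otherwise. For almost every $x$, $p_x(Y)\,dY$ is a probability law for the partners of $x$. For nonempty $S$, (1) gives
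$$\hat p_x(S)\le(r\kappa)^{|S|},\qquad\int\hat p_x(S)\,\mu(dx)\le r(r\kappa)^{|S|-1}.$$
Set $u(S)=\gamma aK^{|S|-1}$, and define the symmetric kernel
$$k(x,y)=\int_{S\ne\emptyset}\frac{\hat p_x(S)\hat p_y(S)}{u(S)}\,dS=\int p_x(Y)\sum_{\emptyset\ne S\subset Y}\frac{\hat p_y(S)}{u(S)}\,dY.$$
Since $\sum_{j\ge1}\binom{r-1}{j}r^{1-j}\le2r$, we have
$$k(x,y)\le\frac{2K}{\gamma a},\qquad\int k(x,y)\,\mu(dy)\le\frac{2r^2}{\gamma a}.\tag{9}$$
Our potential is $\Phi(B)=\sum_{x,y\in B}k(x,y)$. Keeping only the terms with $|S|=1$, and using Cauchy–Schwarz and $\int\hat p_x(y)\,\mu(dy)=r-1$, we get
$$\Phi(B)\ge\frac1{\gamma a}\int\Big(\sum_{x\in B}\hat p_x(y)\Big)^2\mu(dy)\ge\frac{|B|^2}{\gamma a}.\tag{10}$$

*Step 2: one round.* For $x\in B$, put
$$\psi(x)=\sum_{y\in B}k(x,y),\qquad\theta_x=\min\Big\{\delta,\frac1{2\psi(x)}\Big\}.$$
Call $Y$ *admissible for $x$* if every nonempty $S\subset Y$ satisfies
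$$\sum_{y\in B:\ \theta_y\le\theta_x}\theta_y\,\hat p_y(S)\le u(S).$$
By Markov's inequality, a draw from $p_x$ is inadmissible with probability at most $\theta_x\psi(x)\le1/2$. Let $b_x$ be $\theta_xp_x$ restricted to the admissible configurations. Its total mass lies in $[\theta_x/2,\theta_x]$.

Let $b_{\rm old}=\sum_{x\in B}b_x$. We claim that $\hat b_{\rm old}(S)\le u(S)$ for every nonempty $S$. Among the players with $\hat b_x(S)>0$, take one with the largest $\theta_x$. Then $S$ lies in a configuration that is admissible for $x$, and the admissibility inequality bounds the whole load on $S$.

It follows that $h(y)=1-\hat b_{\rm old}(y)/a$ lies in $[1-\gamma,1]$. Let $b_{\rm new}$ be the demand (3) for $\pi^h$, and put $b=b_{\rm old}+b_{\rm new}$. Then $\hat b(y)=a$ for almost every single type $y$. For $j=|S|\ge2$,
$$\hat b(S)\le a(r\kappa)^{j-1}+\gamma aK^{j-1}\le aK^{j-1}.$$

Apply Lemma 3.2 to $b$ and the new batch. Filled requests of size $r$ become games. Each request $Y$ of size $r-1$ is independently assigned an owner $x\in B$, with probability $b_x(Y)/b_{\rm old}(Y)$. If $x$ owns exactly one request and that request is filled, then $x$ plays with it. All unused players join or remain in the backlog.

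The requests of $x$ are Poisson with intensity $b_x$, whose mass is at most $\delta$. So those that go unused have intensity at most $2\delta b_x$. This has two consequences:

- Each $x\in B$ plays with probability at least $(1-2\delta)\theta_x/2\ge\theta_x/4$.
- The new players who join the backlog have intensity at most $(m-(1-2\delta)a)\mu=3\delta a\mu$.

*Step 3: drift.* Let $B'$ be the next backlog. Since $k\ge0$,
$$\Phi(B')\le\Phi(B)-\sum_{x\in B\text{ plays}}\psi(x)+2\sum_{x\in B}\ \sum_{y\in B'\text{ new}}k(x,y)+\Phi(\text{batch}).$$
We bound the conditional expectations of the last three terms.

We have $\theta_x\psi(x)=1/2$ outside the set $B_0=\{x\in B:\psi(x)<1/(2\delta)\}$. Since $\Phi(B_0)\le|B_0|/(2\delta)$, applying (10) to $B_0$ gives $|B_0|\le100r^2a$. So the subtracted sum has expectation at least $(|B|-100r^2a)/8$.

By (9), the cross term has expectation at most $12\delta r^2|B|/\gamma\le|B|/16$. Also by (9),
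$$E\,\Phi(\text{batch})\le\frac{2r^2m^2+2Km}{\gamma a}\le\frac{3r^2a}{\gamma}.$$
Therefore
$$E[\Phi(B')\mid B]\le\Phi(B)-\frac{|B|}{16}+\frac{10r^2a}{\gamma}.$$
Summing over rounds, the average of $E|B|$ over the first $i$ rounds is at most $160r^2a/\gamma$, for every $i$.

A round of length $L$ contributes at most $L(|B|+L)$ to total waiting, and $L$ is independent of $B$. At most $\lceil2T/m\rceil$ rounds begin by time $T$, except with probability exponentially small in $T$. Total waiting up to time $T$ never exceeds $T^2$. Hence $W\le Cr^2a/\gamma$, which gives the stated bound.

By Fatou's lemma, $|B|$ is almost surely bounded along some infinite sequence of rounds. In those rounds $\theta_x$ is bounded below, by (9). The conditional Borel–Cantelli lemma then shows that every player is eventually matched.

*Step 4: cost.* The games from $b_{\rm new}$ have expected total cost at most $a\bar c$ per round. Put $c_x=\int c(x+Y)\,p_x(Y)\,dY$. In any round, the expected total cost of a game owned by $x\in B$ is at most $r\theta_xc_x$. This is at most $4rc_x$ times the probability that $x$ plays in that round. Since $x$ plays only once, we may charge $4rc_x$ when $x$ joins the backlog.

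We have $\int c_x\,\mu(dx)\le\bar c$, so the expected charge per round is at most $12r\delta a\bar c\le\gamma a\bar c$. The expected number of rounds that begin by time $T$ is $T/m+O(1)$, and the cost bound follows. The expected cost of each round is finite, so almost surely no game has infinite cost. $\square$

We can now bracket the objective of [20] for any type space. Let $\Lambda(\kappa)$ be the infimum of $\int c\,d\pi$ over $\kappa$-spread flows of mass at least $1/2$. Lemma 3.1 with $\delta=1/3$ gives
$$V\ge\inf_{\kappa\ge1}\{\kappa/33+\Lambda(\kappa)\}.$$
Suppose that, for some $A$ and $\gamma$, the market is $(A\kappa,\gamma,A\Lambda(\kappa))$-flexible whenever $\Lambda(\kappa)$ is finite. Then Theorem 3.4 matches this bound within a factor that depends only on $r$, $\gamma$ and $A$.

## 4 Examples

We first return to the model of [20] with equally likely types, and give each player $d$ independent attributes instead of one.

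**Corollary 4.1.** *Let $r=2n$ and let $\mu$ be uniform on $\{-1,1\}^d$. Call a game fair if it can be split into two teams of $n$ with equal totals in every attribute. Put*
$$\kappa^*=\Big(4^n\Big/\binom{2n}{n}\Big)^{d/(2n-1)}.$$
*Every policy that forms only fair games has $W\ge\kappa^*/132$. Some online policy matches every player in a fair game and has $W\le C(dn^2)^{13}\kappa^*$.*

*Proof of Corollary 4.1:* A fixed split of $r$ independent players is balanced with probability $(\kappa^*)^{1-r}$, and there are at most $2^{r-1}$ splits. For large $T$, Lemma 3.1 with $\delta=1/3$ gives a $33W_T$-spread flow of mass at least $1/2$ on fair games. Hence $1/2\le(66W_T/\kappa^*)^{r-1}$, and the lower bound follows.

For the upper bound, fix the teams and draw each attribute independently and uniformly from its balanced patterns. Let $\pi$ be the symmetrization of this law. If we reverse the signs of one team, each attribute becomes a random shuffle of $n$ plus signs and $n$ minus signs. The largest density $F_j$ of one attribute on $j$ seats therefore satisfies
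$$F_{2i}=\prod_{l=0}^{i-1}\frac{r-2l}{r-2l-1}\quad(i\le n),\qquad F_{2i+1}=F_{2i}\quad(i<n).$$
In particular $F_r=4^n/\binom{2n}{n}$.

We claim that $F_{2i}\le F_r^{(2i-1)/(r-1)}$ for $1\le i\le n$. Since $\log F_{2i}$ is convex in $i$, it suffices to check the endpoints, and $i=n$ is an equality. The case $i=1$ reads $(r/(r-1))^{r-1}\le F_r$. This holds by inspection for $n\le2$, and for $n\ge3$ it holds because $F_r\ge3.2>e$. Thus $\pi$ is $\kappa^*$-spread, with first marginal $\mu$.

It remains to check flexibility. Let $G$ be the Markov operator from a player's type to the type of a uniformly chosen other member of the game, and put $\tau=1/(r-1)$. Each attribute has correlation $\tau$ between opponents and $-\tau$ between teammates. A random other member is an opponent with probability $(1+\tau)/2$. So $G$ multiplies a character of degree $j$ by $\tau^j$ when $j$ is even, and by $\tau^{j+1}$ when $j$ is odd.

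Let $\Pi$ be averaging over $\mu$, and let $\|\cdot\|$ be the operator norm for the supremum norm. Put $z=d\tau^{2i}$. If $z\le1$, Parseval's identity bounds the squared $L^2$ norm of the convolution kernel of $G^i-\Pi$ by $z^2+\sum_{j\ge2}z^j/j!\le2z^2$. Hence $\|G^i-\Pi\|\le2z$, and this bound is trivial when $z>1$. For $n\ge2$ we have $\tau\le1/3$, so
$$\Gamma=(I+(r-1)G)^{-1}=\frac\Pi r+\sum_{i\ge0}(-\tau)^{-i}(G^i-\Pi)$$
satisfies $\|\Gamma\|\le4d$. For $n=1$ we have $G=I$, and the same bound holds.

Take $\gamma=1/(4dr)$. For $h:X\to[1-\gamma,1]$, the function $g=\Gamma h=1/r-\Gamma(1-h)$ lies in $[0,2/r]$. The flow
$$\pi^h=\big(g(x_1)+\cdots+g(x_r)\big)\,\pi$$
has first marginal density $g+(r-1)Gg=h$, and $\pi^h\le2\pi$. So the market is $(2\kappa^*,\gamma,0)$-flexible, and Theorem 3.4 applies. $\square$

Each added attribute multiplies $\kappa^*$ by 2 in a one-against-one game, but only by about 1.17 in a five-against-five game. As $n$ grows, exact balance is possible with a wait polynomial in $n$ if and only if $d=O(n)$. Larger teams thus make additional fairness requirements much cheaper.

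Next, let the $d$ attributes be independent with any law $\nu$ on a finite set $\mathcal A$. Fix a score $c_0:\mathcal A^r\to\mathbb R$. Call a game fair if, for some seating of its players, the average of $c_0$ over the attributes is at most $D$. Let $\mathcal P$ be the set of laws on $\mathcal A^r$ whose marginals all equal $\nu$. Write $p_S$ for the marginal of $p$ on a set $S$ of seats, and $H$ for entropy.

**Corollary 4.2.** *Fix $r$, $\nu$, $c_0$, a share $\sigma\in(0,1)$, and $D>\min_{p\in\mathcal P}E_pc_0$. Then*
$$\lim_{d\to\infty}\frac{\log W(\sigma)}{d}=R(D):=\min_{p\in\mathcal P:\ E_pc_0\le D}\ \ \max_{|S|\ge2}\ \frac{|S|H(\nu)-H(p_S)}{|S|-1}.$$

*Proof of Corollary 4.2:* By Theorem 3.3, it suffices to prove the same limit for $\kappa(\sigma)$, for every $\sigma\in(0,1)$.

Fix $\varepsilon>0$. Mixing a minimizer with a little of a law of lower score gives $p\in\mathcal P$ with $E_pc_0<D$ and objective at most $R(D)+\varepsilon$. Draw the $d$ attributes independently from $p$. By the law of large numbers, with probability tending to one the game is fair, and the density of every $S$ with $|S|\ge2$ is at most $\exp(d(|S|-1)(R(D)+2\varepsilon))$. Restricting to this event and symmetrizing gives the upper bound.

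Conversely, take a $\kappa$-spread flow with $\pi(\mathcal F)\ge\sigma$. By symmetry, the games that are fair in the listed seating have mass at least $\sigma/r!$. Condition on this event to get a probability law $P$, and let $p$ be the law of a uniformly chosen attribute under $P$. Then $E_pc_0\le D$. Relative entropy is convex, and superadditive against a product measure, so for every nonempty $S$,
$$d\,\mathrm{KL}(p_S\,\|\,\nu^{|S|})\le\mathrm{KL}(P_S\,\|\,\mu^{|S|})\le(|S|-1)\log\kappa+\log(r!/\sigma).$$
The case $|S|=1$ shows that every limit point of $p$, as $d\to\infty$, lies in $\mathcal P$. For such a limit point, the relative entropy of $p_S$ equals $|S|H(\nu)-H(p_S)$. The cases $|S|\ge2$ then give the lower bound. $\square$

Our last example has continuous skills, and shows that the binding constraint can come from a small subgroup.

**Corollary 4.3.** *Let $r=2n$ and let skills be uniform on $[0,1]$. Call a game fair if it can be arranged into opposing pairs $(x_i,y_i)$ with $|x_i-y_i|\le\eta$ for all $i$ and $|\sum_i(x_i-y_i)|\le\varepsilon$. Fix $n$ and $\sigma\in(0,1)$. For all sufficiently small $\eta$ and all $0<\varepsilon\le\eta$,*
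$$W(\sigma)=\Theta\Big(\max\big\{\eta^{-1},\ (\eta^{n-1}\varepsilon)^{-1/(2n-1)}\big\}\Big),$$
*with constants that depend only on $n$ and $\sigma$.*

*Proof of Corollary 4.3:* Again it suffices to estimate $\kappa(\sigma)$. Every fair game contains two skills within $\eta$ of each other, and $\mu^r(\mathcal F)=O(\eta^{n-1}\varepsilon)$. The cases $j=2$ and $j=r$ of (1) give the two lower bounds.

For the upper bound, draw the $x_i$ independently from $\mu$. Draw $\xi$ uniformly from the polytope $\{|\xi_i|\le\eta,\ |\sum_i\xi_i|\le\varepsilon\}$, which has volume $\Theta(\eta^{n-1}\varepsilon)$. Put $y=x+\xi$, and discard the game if $y\notin[0,1]^n$. This loses mass at most $2n\eta$. A set of seats containing exactly $l$ complete pairs has density at most 1 if $l=0$, of order at most $\eta^{-l}$ if $0<l<n$, and of order at most $(\eta^{n-1}\varepsilon)^{-1}$ if $l=n$. Symmetrizing gives the required flow. $\square$

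So once lane opponents must be within $\eta$ of each other, the team totals can be balanced to within $\eta^n$ at only a constant-factor increase in waiting.

## 5 Discussion

Theorem 3.3 lets a designer estimate the cost of a fairness rule without solving a dynamic program. One looks for a distribution of acceptable games, and asks how much more often it places each group of $j$ types together than chance would. The worst of these ratios, raised to the power $1/(j-1)$, sets the scale of the queue. The same calculation shows which rules are nearly free, as in Corollary 4.3.

The results have limits. They determine the wait up to the stated factors, and do not give an exactly optimal policy as [20] does for two types. The powers of $r$, $\delta$ and $\gamma$ have not been optimized, and the constants are too large for direct use. The policies need to know $\mu$, and we make no claim that they can be computed efficiently. Finding the true dependence on $r$, and finding simple policies with the same guarantees, are natural next steps.
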